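# The limits of tractability for popular roommates in graphs of high minimum degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the popular roommates problem, each vertex of a graph ranks its neighbors strictly, and we seek a matching that no other matching defeats in a vote among the vertices. Bérczi-Kovács, Cseh, Kosztolányi and Mályusz solved this NP-complete problem in polynomial time for graphs of odd order $n$ and minimum degree $n-c$, where $c$ is constant. They asked for faster algorithms and further tractable classes.

We prove a lower bound for every individual graph of minimum degree at least $n/2$, apart from two explicit easy families. Each such graph can be given preferences that encode an arbitrary 3-SAT formula with $\Omega(c)$ clauses if $n$ is odd, and with $\Omega(n)$ clauses if $n$ is even. Under a circuit version of the Exponential Time Hypothesis, this bound and a matching algorithm identify all tractable classes of graphs of minimum degree at least $n/2$.

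## 1 Introduction

An instance of the roommates problem is a graph $G=(V,E)$ on $n$ vertices, each of which ranks its neighbors strictly and prefers any neighbor to being uncovered. An edge *blocks* a matching if its ends prefer each other to their current situation. A matching without blocking edges is *stable*.

Popularity is a weaker requirement. A matching $M$ is *popular* if, for every matching $M'$, at least as many vertices prefer $M$ to $M'$ as prefer $M'$ to $M$. Deciding whether a popular matching exists is NP-complete [5, 7]. On complete graphs, the problem is NP-complete for even $n$ and polynomial for odd $n$ [4].

Bérczi-Kovács et al. [1] extended the positive result to odd $n$ and minimum degree $n-c$, with running time $O(n^c(|E|+c^3))$. This leaves room for other tractable dense graphs. Complete multipartite graphs, or graphs that are almost complete bipartite, might be easy even though $c$ is large.

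### 1.1 Our contribution

We settle this question for *Dirac graphs*, that is, graphs with $n\ge3$ and minimum degree at least $n/2$. Throughout, $n-c$ is the minimum degree. A Dirac graph is *exceptional* if

- $n$ is even and the graph has an independent set of size $n/2$, or
- it is a complete tripartite graph $K_{q,q,1}$.

Define
$$
\kappa(G)=\begin{cases}0&\text{if $G$ is exceptional,}\\ c&\text{if $G$ is not exceptional and $n$ is odd,}\\ n&\text{if $G$ is not exceptional and $n$ is even.}\end{cases}
$$

Our main result, Theorem 2, is a reduction that has no control over the graph. Given **any** Dirac graph $G$ and any 3-CNF formula with at most $\beta\kappa(G)$ clauses, it constructs preferences on $G$ that admit a popular matching exactly when the formula is satisfiable. Here $\beta>0$ is an absolute constant, which we do not optimize.

To show that $\kappa$ is the right quantity, we also give a short algorithm for Dirac graphs with running time $2^{O(\kappa)}n^{O(1)}$. Under a circuit version of the Exponential Time Hypothesis, a class of Dirac graphs is then polynomially solvable if and only if $\kappa=O(\log n)$ on it. Within Dirac graphs, the result of [1] thus extends to $c=O(\log n)$ and to the exceptional graphs, and under this hypothesis no further.

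### 1.2 Literature review

The hardness proofs in [3, 5, 7] construct their own graphs, while Cseh and Kavitha [4] treat complete graphs of even order. Theorem 2 contains the latter hardness result as a special case. We know of no earlier lower bound for this problem on an arbitrarily prescribed dense graph.

The closest construction is due to Cseh, Faenza, Kavitha and Powers [3]. From them we take the idea of representing literals by 4-cycles and unsatisfied clauses by alternating paths, with a triangle that makes such paths forbidden. Our gadget must additionally tolerate arbitrary extra edges. It must also fit into graphs that are only two edges away from being bipartite.

We embed it by the method of Fox and Sudakov [6]. Our division of Dirac graphs into three cases is standard in extremal graph theory; see, for example, [15].

Kavitha [13] solved the general problem in time $2^{O(n)}$. A recent bound on the number of stable matchings reduces her running time to $6.463^n n^{O(1)}$ [14]. Our algorithm combines her enumeration approach with the decomposition in [1].

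## 2 Preliminaries

We write $N(v)$ for the neighborhood of $v$, and $M(v)$ for its partner in a matching $M$. An edge $(v,w)\notin M$ has the sign $+$ at $v$ if $v$ prefers $w$ to its situation in $M$, and the sign $-$ otherwise. Blocking edges are thus labeled $(+,+)$. The graph $G_M$ consists of $M$ and all edges that carry a $+$.

**Theorem 1** (Huang and Kavitha [9]). *A matching $M$ is popular if and only if $G_M$ contains*

1. *no alternating cycle through a blocking edge,*
2. *no alternating path through two disjoint blocking edges, and*
3. *no alternating path that contains a blocking edge and has an uncovered end.*

In particular, a popular matching covers both ends of each blocking edge.

We also use the following facts.

- Popularity can be tested in polynomial time [2].
- A stable matching can be found in polynomial time if one exists [11].
- All stable matchings cover the same vertices, and they can be listed in polynomial time per matching [8].
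- An instance has $2^{O(n)}$ stable matchings [12]. This extends to incomplete lists by appending the missing vertices in a common order, with a dummy vertex if $n$ is odd.

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [10]. By its *circuit version* we mean the following stronger assumption: for some $\lambda>0$ and all large $m$, this problem requires Boolean circuits of size at least $2^{\lambda m}$.

**Structure of the paper.** Section 3 describes the reduction, and Section 4 proves it correct. Section 5 gives the algorithm and the classification. Examples and open questions follow in Sections 6 and 7.

## 3 Our reduction

We are given a non-exceptional Dirac graph $G$ and a 3-CNF formula with $m$ clauses. As in [16], we replace the occurrences of each variable by distinct variables linked by a cycle of implications. The new formula has $\ell\le4m$ nonempty clauses of size at most three. Each variable occurs at most three times, and never twice in one clause.

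The reduction has three steps.

**Step 1: find a frame.** A *frame of size $k$* in $G$ consists of

- a triangle $t_1t_2t_3$,
- a path with an even number of vertices, called the *handle*, with a marked inner vertex $u$, and
- two disjoint sets $P,Q$ of $k$ further vertices each.

It must have the following properties.

- **(F1)** Every vertex of $P$ is adjacent to $t_1$ and to both ends of the handle.
- **(F2)** If $n$ is odd, the handle avoids the triangle, and $u$ has no neighbor in $P\cup\{t_2\}$. If $n$ is even, the handle meets the triangle only in $u=t_2$, and every vertex of $P$ is adjacent to $t_3$.
- **(F3)** At least $k^2/4$ edges join $P$ to $Q$.
- **(F4)** Whenever $P'\subseteq P$ and $Q'\subseteq Q$ satisfy $|P'|=|Q'|+2$, deleting the triangle, the handle, $P'$ and $Q'$ leaves a graph with a perfect matching.

**Step 2: embed a gadget.** The gadget is made of *blocks*. A block $B$ is either a *pair*, which is an edge $(a,z)$, or a *square*, which is a 4-cycle $a,z,a',z'$. We write $a(B)$ and $z(B)$ when necessary. An *arc* $B\to B'$ is the edge $(z(B),a(B'))$.

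We take pairs $S_1,\dots,S_\ell$ and $T_0,\dots,T_\ell$, and one square for each occurrence of a literal. A square is *positive* or *negative* according to its literal.

Write the handle as $w_1,\dots,w_{2j}$, directed so that $u=w_s$ with $s$ odd. Set $a(T_0)=w_{2j}$, and form the cycle
$$
u,\ w_{s+1},\dots,w_{2j},\ z(T_0),\ a(T_1),z(T_1),\dots,a(T_\ell),z(T_\ell),\ w_1,\dots,w_{s-1},\ u.
$$
We call it the *ring*. Its vertices other than $u$ split into consecutive pairs $(a,z)$, the *ring pairs*, which include $T_0,\dots,T_\ell$.

For clause $i$, a *chain* of arcs leads from $S_i$ through the squares of the clause to $T_i$, visiting the negative squares first. Altogether there are three kinds of arcs.

- *Controlled arcs.* A negative square controls the chain arc entering it. A positive square controls the chain arc leaving it.
- *Plain arcs.* These are the one remaining arc of each chain, the arcs $S_i\to S_{i+1}$, the arcs between consecutive ring pairs, and an arc from $T_{i-1}$ to each negative square of clause $i$.
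- *Consistency arcs.* One leads from each negative square to each positive square of the same variable.

Finally, we add a vertex $r$ adjacent to $a(S_1)$.

The new vertices span a bipartite graph $H$ of maximum degree at most 5 and order at most $16\ell+2\le72m$. One side consists of $r$ and the new vertices named $z$ or $z'$. It has two more vertices than the other side.

We embed $H$ as a subgraph, not necessarily induced, with its larger side in $P$ and its smaller side in $Q$. The two edges that close the ring exist by (F1). By (F4), the unused vertices have a perfect matching. We regard its edges as further pairs, without arcs.

**Step 3: define the preferences.** Each vertex first ranks its *listed* neighbors as shown below, and then its other neighbors in any order.

| Vertex | Listed neighbors, best first |
|---|---|
| $z$ in a pair | heads of its plain arcs, $a$ |
| $a$ in a pair | $z$ |
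| $z$ in a square | heads of its plain arcs, $a$, $*$, $a'$ |
| $z'$ in a square | $a'$, $a$ |
| $a$ in a square | $z'$, $*$, $z$ |
| $a'$ in a square | $z$, $z'$ |
| $t_1$ | $t_2$, $t_3$, $r$ |
| $t_3$ | $t_1$, $t_2$ |
| $r$ | $a(S_1)$, $t_1$, and then $t_3$ if $n$ is even |
| $t_2$, for odd $n$ | $t_3$, $t_1$ |
| $u$, for odd $n$ | its two ring neighbors |
| $u=t_2$, for even $n$ | its two ring neighbors, $t_3$, $t_1$ |

The symbol $*$ stands for the neighbors of the vertex along consistency arcs and along an arc controlled by its own square. Groups are ordered arbitrarily.

Vertices in blocks are *ordinary*, and $t_1,t_2,t_3,r,u$ are *special*. Note that no ordinary vertex lists a special one.

## 4 Proof of correctness

Sections 4.1–4.3 justify the three steps, and Section 4.4 combines them.

### 4.1 First step

When we say that an edge joins two sets, the sets may overlap. We use the following standard criterion.

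**Claim 1.** *Let $F$ have even order and minimum degree at least $s>0$. If any two sets of at least $s$ vertices are joined by an edge, then $F$ has a perfect matching. If $F$ is bipartite with equal sides, it suffices to consider sets on opposite sides.*

*Proof.* Suppose that a maximum matching $M$ misses two vertices $v,w$, chosen on opposite sides in the bipartite case. All their neighbors are covered. Hence there is an edge $(x,y)$ with $M(x)\in N(v)$ and $M(y)\in N(w)$. If $(x,y)\in M$, then $v,y,x,w$ is an augmenting path. Otherwise $v,M(x),x,y,M(y),w$ is one. ∎

Put $\varepsilon=10^{-4}$ and $\gamma=\varepsilon^2$.

**Claim 2.** *Every Dirac graph with $\kappa\ge10^{19}$ has a frame of size $k=\lfloor\gamma\kappa/10\rfloor$.*

*Proof.* We always choose $Q$ last, from a set of unused vertices in which every vertex of $P$ has at least $n/4$ neighbors. By averaging, the $k$ members of this set with the most neighbors in $P$ satisfy (F3).

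**Case 1: any two sets of size at least $(1/2-\gamma)n$ are joined by an edge.**

Applying the assumption to two neighborhoods, we can connect any two vertices by a path of length 3 whose interior avoids any 30 given vertices. Taking one arbitrary step first gives such a path of length 4. Moreover, by averaging, for every set $A$ some vertex outside any 30 given vertices is adjacent to at least a third of $A$.

If $n$ is odd, let $u$ have minimum degree. Choose $t_1$ adjacent to a set $P_1$ of at least $(c-1)/3$ non-neighbors of $u$, other than $u$ itself, and choose $t_2\in P_1$. All degrees exceed $n/2$, so $t_1$ and $t_2$ have a common neighbor $t_3$. Necessarily $t_3\ne u$.

If $n$ is even, take a triangle, which exists because every neighborhood spans an edge. Its three neighborhoods have total size at least $3n/2$, so two of them share a set $P_1$ of at least $n/6$ vertices. Call the corresponding vertices $t_1,t_3$, and call the third $t_2=u$.

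For either parity, choose unused vertices $w,w'$ with at least $|P_1|/9$ common neighbors in $P_1$. Connect them to $u$ by new paths of lengths 3 and 4. This gives a handle on eight vertices. Let $P$ consist of $k$ unused common neighbors of $w,w'$ in $P_1$, and choose $Q$ from the remaining vertices.

The frame has fewer than $\gamma n$ vertices, so Claim 1 gives (F4).

In the remaining cases, there are sets $V_1,V_2$ of size at least $(1/2-\gamma)n$ that no edge joins.

**Case 2: $V_1$ and $V_2$ are disjoint.**

A vertex of $V_1$ is adjacent to all but at most $\gamma n$ vertices outside $V_2$, and symmetrically. Each of the at most $2\gamma n$ other vertices has at least $n/5$ neighbors in $V_1$ or in $V_2$. We can therefore partition $V$ into $X\supseteq V_1$ and $Y\supseteq V_2$, both inducing minimum degree at least $n/5$.

Any two subsets of $X$ of size at least $n/10$ are joined by an edge, since the first contains a vertex of $V_1$. As in Case 1, we get connecting paths of lengths 3 and 4 inside $X$. By Claim 1, deleting at most $\gamma n$ vertices from $G[X]$ leaves a perfect matching whenever an even number of vertices remain. The same holds for $Y$.

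Dirac graphs are 2-connected, so there are disjoint edges $(x_1,y_1),(x_2,y_2)$ between $X$ and $Y$. Choose the triangle and the handle ends $w,w'$ in $V_1\setminus\{x_1,x_2\}$.

If $n$ is odd, choose $u\in V_2\setminus\{y_1,y_2\}$. Route the handle through $w,x_1,y_1,u,y_2,x_2,w'$ in this order, using the two crossing edges and four connecting paths. Choose the lengths in $Y$ so that an even number of its vertices remain. Then choose the lengths in $X$ so that the handle has even order.

If $n$ is even, connect $w,w'$ to $u=t_2$ inside $X\setminus\{x_1\}$ by new paths of lengths 3 and 4. If $|Y|$ is odd, reserve $(x_1,y_1)$ for the matching in (F4).

Take $P$ and $Q$ from the unused part of $V_1$, with $P$ in the common neighborhood of $t_1,t_3,w,w'$. After the deletions in (F4), and the removal of the reserved edge if there is one, an even number of vertices remain both in total and in $Y$. The same is then true of $X$, which proves (F4).

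**Case 3: $V_1$ and $V_2$ intersect.**

A vertex of the intersection has no neighbor in $V_1\cup V_2$, so this union has size at most $n/2$. Hence the independent set $V_1\cap V_2$ has size at least $(1/2-2\gamma)n$. Let $I$ be a maximum independent set. Then
$$(1/2-2\gamma)n\le|I|\le n/2,$$
and every vertex of $I$ has at most $2\gamma n$ non-neighbors outside $I$.

Let $J$ consist of the vertices outside $I$ with at most $\varepsilon n$ non-neighbors in $I$. There are at most $\gamma n^2$ non-adjacent pairs between $I$ and $V\setminus I$, so $|V\setminus(I\cup J)|\le\varepsilon n$.

*The partition.* Initially, let $X$ contain the vertices with at least $n/100$ neighbors in $I$, and let $Y=V\setminus X$. Write $d=|X|-|Y|$. While $d\ge2$ and some vertex of $X$ has at least $n/100$ neighbors in $X$, move that vertex to $Y$.

At most $2\gamma n$ vertices move, and a move never makes $d$ negative. At the end:

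- $I\subseteq Y$, $|Y\setminus I|\le\varepsilon n$, $|X\setminus J|\le\varepsilon n$, and $|d|\le2\varepsilon n$;
- every vertex of $X$ has at least $n/100$ neighbors in $I$;
- every vertex of $Y$ has at least $n/200$ neighbors in $X\cap J$.

Every subset of $Y$ of size at least $n/250$ meets $I$. The bipartite form of Claim 1 therefore gives the following property.

> (†) If deleting at most $10\varepsilon n$ vertices leaves equally many vertices in $X$ and $Y$, then the remainder has a perfect matching.

*Edges inside the sides.* Put $h=\lceil|d|/2\rceil$. If $d\ne0$, the larger side induces minimum degree at least $h$, and so spans at least $hn/4$ edges. If it also induces maximum degree at most $n/50$, then every maximal matching in it has at least $6h$ edges. We select disjoint edges as follows.

- If $d\ge2$, the moves stopped because $G[X]$ has maximum degree below $n/100$. Select $h+1$ edges in $X$.
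- If $d=1$, select $h+1=2$ edges in $X$. If this were impossible, then $G[X]$, having no isolated vertex, would be a star. Its $|Y|$ leaves would be independent, forcing $I=Y$. The degree bound would then give $G=K_{q,q,1}$, which is excluded.
- If $d=0$, select one edge in each side. They exist because $G$ is not exceptional.
- If $d<0$, no vertex moved, so $G[Y]$ has maximum degree at most $n/50$ and a matching of size $6h$. Select $h$ of these edges if $n$ is odd, and $h+1$ if $n$ is even. The matching also shows that $|I|\le|Y|-6h\le|X|-4$. Thus $X$ contains no independent set of size $|X|-2$, so it contains two disjoint edges. Select them too.

*The triangle.* Let $(t_1,t_3)$ be a selected edge in $X$. If $t_1$ has a neighbor in $X\cap J$ outside the selected edges, replace $t_3$ by that neighbor. Otherwise $t_1$ has at most $5\varepsilon n$ neighbors outside $I$, and hence at most $5\varepsilon n$ non-neighbors in $I$. Either way, $t_1$ and $t_3$ have at least $n/200$ common neighbors in $I$. Let $t_2$ be an unused one. Set $u=t_2$ if $n$ is even, and otherwise let $u$ be another unused vertex of $I$.

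*The handle.* If $d\ne0$, take a second selected edge $(x,x')$ in $X$ and extend it to a path
$$w,\ v,\ x,\ x',\ v',\ w'',\ u,\ w'.$$
If $d=0$, extend the selected edge $(y,y')$ in $Y$ to a path
$$w,\ y,\ y',\ w'',\ u,\ w'.$$
Here $v,v'\in I$ and $w,w',w''\in X\cap J$ are unused vertices. They can be chosen greedily by the degree bounds above, since fewer than $3\varepsilon n$ vertices are in use and $u$ has at most $2\gamma n$ non-neighbors in $X$.

Let $P$ consist of $k$ unused common neighbors of $t_1,t_3,w,w'$ in $I$, and choose $Q$ in $X$. Properties (F1)–(F3) hold.

For (F4), count the vertices of the triangle, the handle, $P'$ and $Q'$. Their number in $X$ exceeds their number in $Y$ by 1 if $n$ is odd, by 2 if $n$ is even and $d\ne0$, and by 0 if $d=0$. In each case, putting the remaining selected edges into the matching leaves equal sides. Now (†) applies. ∎

### 4.2 Second step

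The next claim and its proof follow Fox and Sudakov [6, Section 2]. We include the argument to make the running time explicit.

**Claim 3.** *Let $\eta=10^{-7}$, and let $P,Q$ be disjoint $k$-sets satisfying (F3). Any bipartite graph $H$ with maximum degree at most 5 and order at most $\eta k$ can be embedded in polynomial time, with a prescribed side in $P$ and the other side in $Q$.*

*Proof.* Call a 5-subset of $P$ *bad* if it has fewer than $\eta k$ common neighbors in $Q$. Draw five vertices of $Q$ independently and uniformly. Let $P^*$ be their common neighborhood in $P$, let $p=|P^*|$, and let $b$ count the bad subsets of $P^*$.

Convexity gives $\mathbb E p\ge k/1024$, while $\mathbb E b\le(\eta k)^5$. Hence some choice satisfies
$$p-\frac{k}{2048}\cdot\frac{b}{(\eta k)^5}\ge\frac{k}{2048}.$$
We find it by trying all choices. It has $p\ge k/2048$ and $b\le2048(\eta k)^5<(p/100)^5$.

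Call $A\subseteq P^*$ with $|A|\le5$ *safe* if it lies in fewer than $(p/100)^{5-|A|}$ bad subsets of $P^*$. The empty set is safe, and a safe 5-set is not bad. By double counting, a smaller safe set has fewer than $p/20$ unsafe one-vertex extensions. In particular, every safe set extends to a safe 5-set, and so has at least $\eta k$ common neighbors in $Q$.

Embed the prescribed side into $P^*$ one vertex at a time. For each vertex of the other side, keep the image of its embedded neighbors safe. At each step this excludes fewer than $p/4$ vertices, and at most $\eta k<p/2$ are occupied. Finally, embed the other side greedily into the common neighborhoods. ∎

### 4.3 Third step

A square is *true* if it is matched as $(z,a),(z',a')$, and *false* if it is matched as $(z,a'),(z',a)$. It is *satisfied* if it is positive and true, or negative and false. A matching is *regular* if it contains every pair and makes every square true or false.

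For a regular matching $M$, the preference table gives the following facts.

- **(R1)** Every plain arc is in $G_M$. A controlled arc is in $G_M$ exactly when the square controlling it is not satisfied.
- **(R2)** A consistency arc has a $+$ exactly at those ends whose squares are satisfied. No other edge between ordinary vertices can block $M$.
- **(R3)** An edge between ordinary vertices that is neither an arc nor a block edge is labeled $(-,-)$.
- **(R4)** In every block, $G_M$ contains an alternating path from $a$ to $z$ that starts and ends with a matching edge.

**Claim 4.** *If the formula is satisfiable, then a popular matching exists.*

*Proof.* Give each square the value of its variable in a satisfying assignment. Let $M$ be the resulting regular matching together with $(r,t_1)$ and $(t_2,t_3)$. Its only blocking edge is $(t_1,t_3)$. It is perfect if $n$ is even, and misses only $u$ if $n$ is odd.

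We first show that no directed path of arcs in $G_M$ leads from $S_1$ to a ring pair. A shortest such path enters negative squares only through their controlled arcs. By (R1), the variables of these squares are true. A consistency arc would therefore lead to a satisfied positive square, which has no outgoing arc in $G_M$. So the path uses no consistency arc and traverses an entire chain. This contradicts (R1), because every chain contains a satisfied square.

Now follow an alternating path that leaves the blocking edge through $(t_1,r)$. It can only continue to $a(S_1)$. Whenever it arrives at a vertex $a$ or $a'$, the matching edge takes it to $z$ or $z'$. Outside the ring, it can continue from there only along a block edge or an outgoing arc. For odd $n$, this uses that $u$ has no neighbor in $P$. Thus the path reaches neither the ring nor $t_2$.

There is consequently no alternating cycle through $(t_1,t_3)$. If $n$ is odd, a path leaving the blocking edge through $(t_3,t_2)$ cannot reach $u$ either, because all edges of $G_M$ at $t_2$ lie in the triangle. By Theorem 1, $M$ is popular. ∎

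For the converse, we first show that a popular matching cannot exploit the extra edges of $G$.

**Claim 5.** *Every popular matching $M$ is regular. If $n$ is odd, one of $r,u$ is uncovered, and the other is matched to an end of a blocking triangle edge. If $n$ is even, then $(r,t_1),(t_2,t_3)\in M$.*

*Proof.* We compare $M$ with three regular matchings $R$ on the ordinary vertices. In the first, all squares are true. In the second, all are false. In the third, none is satisfied. By (R2), each is stable on the ordinary vertices.

Let $e$ count the ordinary vertices that $M$ does not match to ordinary vertices. This number is even. Let $f_R$ count the edges of $M$ between ordinary vertices that are labeled $(-,-)$ with respect to $R$. For a matching $L$ on the special vertices, let $\sigma$ be the number of special vertices preferring $L$ to $M$, minus the number preferring $M$ to $L$.

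Consider the margin of $R\cup L$ over $M$. Each vertex counted by $e$ contributes 1. By stability of $R$, the ends of an edge of $M$ between ordinary vertices together contribute 2 if the edge is counted by $f_R$, and 0 otherwise. Popularity gives
$$\sigma+e+2f_R\le0.\tag{1}$$
By (R1)–(R3), if $f_R=0$ for all three choices of $R$, then

> (‡) every edge of $M$ between ordinary vertices is a block edge or a plain arc.

*Odd $n$.* If $t_i$ is not matched inside the triangle, then $(t_{i-1},t_i)$ blocks $M$, where indices are cyclic. At least one such vertex exists. Taking this edge as $L$ gives $\sigma\ge-1$, so (1) forces $e=f_R=0$.

Each such $t_i$ must be covered, and is therefore matched to $r$ or $u$. Their number is odd, so there is exactly one. This proves the assertion about $r$ and $u$.

*Even $n$.* Suppose first that $(t_1,t_2)\in M$, and take $L=\{(r,t_1),(t_2,t_3)\}$. Then $\sigma=2$ unless $M(r)=a(S_1)$, in which case $\sigma=0$ and $e\ge2$. Both contradict (1).

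Suppose next that $(t_1,t_3)\in M$, and take $L=\{(r,t_3),(t_1,t_2)\}$. The votes of $t_1$ and $t_3$ cancel. Each of $r,t_2$ prefers $L$ unless $M$ matches it to a listed ordinary vertex. By (1), both must be matched in this way, with $e=2$ and $f_R=0$.

Let $C$ be the union of the pairs $S_i$ and the squares entered from them by plain arcs. It has even size and contains no ring vertex. No plain arc joins it to its complement. By (‡), $M$ matches the odd set $C\setminus\{a(S_1)\}$ perfectly, a contradiction.

Hence $t_1$ is not matched inside the triangle, and $(t_1,t_3)$ blocks $M$. Taking this edge as $L$ gives $\sigma\ge0$, so $e=f_R=0$. Since $t_1$ and $t_3$ are covered, $M$ contains $(r,t_1)$ and $(t_2,t_3)$.

*Regularity.* For both parities we now have $e=0$ and (‡). Each block has equal sides, so equally many arcs of $M$ enter and leave it. But the plain arcs form an acyclic digraph. To see this, order the $S_i$ first and the ring pairs next, inserting the squares of clause $i$ in chain order just before $T_i$. Thus $M$ uses no arc and is regular. ∎

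**Claim 6.** *If a popular matching exists, then the formula is satisfiable.*

*Proof.* Let $M$ be popular. By Claim 5 it is regular, and $G_M$ contains $(r,a(S_1))$ and both ring edges at $u$.

Suppose that a variable has satisfied squares of both signs, with the negative one in clause $i$. Their consistency arc blocks $M$. By (R1) and (R4), an alternating path runs from $u$ along the ring to $T_{i-1}$, passes through the negative square, and ends with this blocking edge. If $u$ is uncovered, this contradicts Theorem 1. Otherwise the path extends through $M(u)$ to a blocking triangle edge, which again contradicts Theorem 1.

Some assignment therefore makes the literals of all satisfied squares true. Suppose that clause $i$ has no satisfied square. Then an alternating path runs from $r$ through $S_1,\dots,S_i$, the chain of clause $i$, and the ring to $u$.

If $n$ is odd, one end of this path is uncovered and the other extends to a blocking edge. If $n$ is even, the edges $(t_2,t_3),(t_3,t_1),(t_1,r)$ close it to an alternating cycle through a blocking edge. Both are impossible, so the assignment satisfies every clause. ∎

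### 4.4 Correctness and running time

**Theorem 2.** *There are a constant $\beta>0$ and a polynomial-time algorithm with the following property. Given a Dirac graph $G$ and a 3-CNF formula with $1\le m\le\beta\kappa(G)$ clauses, it outputs strict preferences on $G$ that admit a popular matching if and only if the formula is satisfiable.*

*Proof.* Take $\beta=10^{-19}$. Then Claim 2 applies, and $72m\le\eta k$, so Claim 3 embeds $H$. Claims 4 and 6 give the equivalence.

**Running time.** Two points in Claim 2 need attention.

First, we need not test the assumption of Case 1. We run its construction, followed by the embedding and the augmentation procedure of Claim 1. The assumption is used only to find edges between explicit sets. If such an edge is missing, we have found $V_1,V_2$ and proceed to Case 2 or 3.

Second, we need not compute a maximum independent set in Case 3. We start with $I=V_1\cap V_2$. That $I$ is maximum is used only when $d=1$ or $d<0$. If the edge selection fails there, the argument exhibits a larger independent set, and we restart with it. There are at most $n$ restarts. All other operations take polynomial time. ∎

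## 5 A matching upper bound

Let $M$ be popular. Following [1], call $z$ *dangerous* if an alternating path in $G_M$ starts with a blocking edge and ends at $z$ with a matching edge. By Theorem 1, no dangerous vertex is adjacent to an uncovered vertex.

We begin with the exceptional graphs, which are easy to recognize.

**Claim 7.** *A Dirac graph with an independent set of size $n/2$ always has a popular matching, computable in polynomial time. In $K_{q,q,1}$, every popular matching is stable.*

*Proof.* In the first case, the independent set $I$ is completely joined to $V\setminus I$. Take a stable matching of this complete bipartite graph. It is perfect, and its blocking edges in $G$ avoid $I$. When an alternating path leaves a blocking edge, each matching edge leads into $I$ and each non-matching edge leads out of $I$. It never traverses a blocking edge again, so Theorem 1 applies.

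In $K_{q,q,1}$, some vertex $u$ is uncovered. The ends of a blocking edge would have dangerous partners, which must lie in the class of $u$. Both ends would lie outside that class, so one of them would be the singleton class. The $q$ vertices of the third class would then have only $q-2$ available partners. One of them would be uncovered and adjacent to $u$, a contradiction. ∎

The next claim is in the spirit of [13].

**Claim 8.** *The popular matchings of an instance on $s$ vertices can be listed in time $2^{O(s)}$.*

*Proof.* For a popular matching $M$, let $A$ contain the ends of its blocking edges, and put $A'=\{v\in A:M(v)\notin A\}$.

If $v\in A\setminus A'$, Theorem 1 forces all blocking edges at $v$ and $M(v)$ to have the same other end $x$. Thus $v$ has exactly one blocking edge, while $x$ has at least two. It follows that $x\in A'$.

So every blocking edge joins $A'$ to $A$, and no edge of $M$ does. Deleting all edges between these sets makes $M$ stable. We try the $3^s$ choices of $A'\subseteq A$, list the stable matchings after deletion, and test each for popularity. ∎

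Now suppose that $M$ is popular and misses $u$. Let $D$ be its set of dangerous vertices, and put
$$W=D\cup M(D),\qquad Z=V\setminus(N(u)\cup\{u\}).$$
Then $D\subseteq Z$ and $|Z|<c$.

The set $W$ contains all blocking edges and all paths that certify dangerous vertices. Every edge from $D$ to a vertex $x\notin W$ is labeled $(-,-)$. Otherwise a certifying path could be extended through $x$ to $M(x)$, which would put $x$ in $W$.

**Claim 9.** *If $S^*$ is a stable matching of the bipartite subgraph between $Z$ and $V\setminus Z$, then $W\subseteq Z\cup S^*(Z)$.*

*Proof.* Suppose that $S^*$ misses some $x_0\in W\setminus Z$. We construct vertices $x_i\in W\setminus Z$ that prefer $M$ to $S^*$.

Given $x_i$, its partner $z_i=M(x_i)$ lies in $D$. By stability, $z_i$ prefers $x_{i+1}=S^*(z_i)$ to $x_i$. The edge $(z_i,x_{i+1})$ is then in $G_M$, so $x_{i+1}\in W\setminus Z$. This edge does not block $M$, since otherwise $x_i$ would be dangerous. Hence $x_{i+1}$ prefers $M$ to $S^*$.

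The path of $M\triangle S^*$ that starts at $x_0$ thus never ends, which is impossible. ∎

**Theorem 3.** *On Dirac graphs, the popular roommates problem can be solved in time $2^{O(\kappa)}n^{O(1)}$.*

*Proof.* Claims 7 and 8 cover exceptional graphs and even $n$. For odd $n$, we try every vertex $u$ and compute $Z$ and $S^*$. We then try all sets $D\subseteq W\subseteq Z\cup S^*(Z)$ and all popular perfect matchings $M_W$ of $G[W]$. Since $|Z\cup S^*(Z)|<2c$, there are $2^{O(c)}n$ trials.

In each trial we seek a stable matching $S$ of $G-W$ with the following property: every $x\notin W$ prefers its partner to each neighbor $v\in W$ that lies in $D$ or prefers $x$ to $M_W(v)$.

As in [1], we delete the edges that $x$ ranks below such a neighbor, compute a stable matching, and check that all constrained vertices are covered. If they are, no deleted edge blocks. One run suffices, since all stable matchings cover the same vertices. We output $M_W\cup S$ if it passes the popularity test.

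Suppose that a popular matching $M$ exists. Its restriction to $W$ is popular in $G[W]$. By Claim 9, some trial therefore uses its sets $D,W$ and this restriction. The rest of $M$ is a valid choice for $S$, so the trial finds some valid $S$.

All edges blocking $M_W\cup S$ lie in $W$, where the labels agree with those of $M$. All edges from $D$ to $V\setminus W$ are still $(-,-)$. An alternating path followed from a blocking edge could leave $W$ only at a vertex of $D$, so it stays in $W$. Any structure forbidden by Theorem 1 would thus also be present for $M$. Hence $M_W\cup S$ is popular. ∎

**Corollary 1.** *Consider the popular roommates problem on a class $\mathcal G$ of Dirac graphs, with arbitrary strict preferences.*

1. *If $\kappa=O(\log n)$ on $\mathcal G$, the problem is solvable in polynomial time.*
2. *Otherwise, the circuit version of ETH excludes running time $2^{o(\kappa)}n^{O(1)}$, and in particular polynomial time.*
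3. *If for each $s$ a member with $\kappa=\Theta(s)$ can be constructed in time $2^{o(s)}$, then ordinary ETH already excludes this running time.*
4. *If for each $s$ a member with $\kappa\ge s$ can be constructed in time polynomial in $s$, the problem is NP-hard.*

*Proof.* Part 1 follows from Theorem 3, and parts 3 and 4 follow from Theorem 2.

For part 2, take a sequence of members with $\log n=o(\kappa)$, and put $m=\lfloor\beta\kappa\rfloor$. The reduction followed by the supposed algorithm takes time $2^{o(m)}$. Hard-wiring the graph gives circuits of size $2^{o(m)}$ for infinitely many $m$. ∎

## 6 Examples

**Almost bipartite graphs.** Start with $K_{q,q}$. If we add any set of edges inside one side, a popular matching exists for all preferences. If we instead add a single edge inside each side, then $\kappa=2q$. On this family the problem is NP-complete, and ETH excludes running time $2^{o(q)}$.

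**Complete tripartite graphs.** The problem is polynomial on the graphs $K_{q,q,1}$, although $c=q$ there. It is NP-complete on the graphs $K_{q,q,2}$, where $\kappa=2q+2$. It is also NP-complete on the graphs $K_{q,q,3}$, where $\kappa=q$ for $q\ge3$.

**Random graphs.** The experiments in [1] start from Erdős–Rényi graphs with edge probability $0.8$. With probability tending to 1, such a graph is a non-exceptional Dirac graph with $c=\Theta(n)$. For either parity of $n$, worst-case preferences on it can thus encode any formula of suitably small linear size. This says nothing about random preferences.

## 7 Conclusion and open questions

Under the circuit version of ETH, the worst-case complexity of popular roommates on Dirac graphs is $2^{\Theta(\kappa)}$, up to polynomial factors. Outside the two exceptional families, it is determined by parity and minimum degree alone.

The constants in our lower and upper exponents are far apart, and the best base remains open. It would also be interesting to classify graphs of minimum degree $\alpha n$ for fixed $\alpha<1/2$. Such graphs may have cut vertices and may force many vertices to remain uncovered, so the right parameter will have to reflect their matching structure.

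## References

1. E. Bérczi-Kovács, Á. Cseh, K. Kosztolányi and A. Mályusz. Polynomially tractable cases in the popular roommates problem. arXiv:2107.06694, 2021.
2. P. Biró, R. W. Irving and D. F. Manlove. Popular matchings in the marriage and roommates problems. *CIAC*, 2010.
3. Á. Cseh, Y. Faenza, T. Kavitha and V. Powers. Understanding popular matchings via stable matchings. arXiv:1811.06897.
4. Á. Cseh and T. Kavitha. Popular matchings in complete graphs. *Algorithmica* 83, 2021.
5. Y. Faenza, T. Kavitha, V. Powers and X. Zhang. Popular matchings and limits to tractability. *SODA*, 2019.
6. J. Fox and B. Sudakov. Density theorems for bipartite graphs and related Ramsey-type results. *Combinatorica* 29, 2009.
7. S. Gupta, P. Misra, S. Saurabh and M. Zehavi. Popular matching in roommates setting is NP-hard. *ACM Transactions on Computation Theory* 13, 2021.
8. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
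9. C.-C. Huang and T. Kavitha. Popular matchings in the stable marriage problem. *Information and Computation* 222, 2013.
10. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
11. R. W. Irving. An efficient algorithm for the "stable roommates" problem. *Journal of Algorithms* 6, 1985.
12. A. R. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *STOC*, 2018.
13. T. Kavitha. Popular roommates in simply exponential time. *FSTTCS*, 2019.
14. K. Kawarabayashi, H. Wada and M. Yoneda. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604, 2026.
15. M. Krivelevich, C. Lee and B. Sudakov. Robust Hamiltonicity of Dirac graphs. *Transactions of the American Mathematical Society* 366, 2014.
16. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
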